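\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Quantum-Inspired Principal Component Regression from the Binomial Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Principal Component Regression from the Binomial Theorem}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Chen, Xu, Baheri, Bi, Mao, Guan and Xu \cite{chen2020} showed that, given norm-based sampling access to an $n\times d$ data matrix, regression on its top $k$ principal components can be approximated in time polylogarithmic in $n$ and with $\tilde O(dk)$ extra space. We give a short, self-contained proof of their theorem. A product of random rank-one rotations, multiplied by one random scalar, is an unbiased estimator of a binomial tail filter of the covariance matrix. Averages of this estimator both locate the spectral gap and return the regression coefficients. The analysis uses the binomial theorem, roots of unity and Chebyshev's inequality, and needs no matrix perturbation theory. It also lowers the extra space to $O(d)$.
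\keywords{Principal Component Regression \and Quantum-Inspired Algorithms \and Bernstein Polynomials}
\end{abstract}

\section{Introduction}

Given data $X\in\mathbb{R}^{n\times d}$ and responses $y\in\mathbb{R}^n$, least squares regression looks for coefficients $\beta$ that make $\|y-X\beta\|$ small. The solution divides by the singular values of $X$, so it is unstable when the columns of $X$ are nearly dependent. Principal component regression (PCR) restores stability by allowing only combinations of the $k$ leading right singular vectors. For centered data, these are the directions found by principal component analysis (PCA). Algorithm~\ref{alg:pcr} defines the vector that we want to approximate.

\begin{algorithm}
\caption{Exact PCR}\label{alg:pcr}
\KwIn{$X$, $y$, $k$}
\KwOut{the PCR coefficients $\beta\in\mathbb{R}^d$}
Let the columns of $V\in\mathbb{R}^{d\times k}$ be the $k$ leading right singular vectors of $X$\;
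Set $W=XV$ and return $\beta=V(W^TW)^{-1}W^Ty$\;
\end{algorithm}

Algorithm~\ref{alg:pcr} reads all $n$ data points. Chen et al.\ \cite{chen2020} showed that the dependence on $n$ becomes polylogarithmic if the input is held in the sampling data structure of \cite{kp,tang2019}. This paper gives a simpler proof of that result.

\subsection{Related Work}

The proof in \cite{chen2020} approximates each operation of Algorithm~\ref{alg:pcr} in turn. It imports routines for low-rank approximation, PCA, matrix multiplication and pseudo-inversion \cite{chia,tangpca}, and follows their errors through eight steps.

The most direct published alternative that we know is due to Chia et al.\ \cite[Sections 4.3 and 4.4]{chia}. They estimate eigenvalues and solve a thresholded form of PCR by sketching rows and columns and applying a general theorem on Lipschitz matrix functions. Bakshi and Tang \cite{bt} evaluate polynomial filters faster, through a stability analysis of a sketched Clenshaw recurrence. These methods also avoid polynomial dependence on $d$, which neither \cite{chen2020} nor this paper does, but the sketches they store grow polynomially with the inverse accuracy. One can also diagonalize a sampled covariance matrix and apply the Davis--Kahan theorem, in the spirit of \cite{ma}. That stores either the sample or a $d\times d$ matrix, and reaching $\tilde O(dk)$ space calls for a further tool such as the noisy power method \cite{hp,mcj}. For linear systems without a spectral cutoff, a simple analysis is given in \cite{simple}.

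Our ingredients have the following sources. The row sampling is that of Frieze, Kannan and Vempala \cite{fkv}. Frostig et al.\ \cite{frostig} performed PCR without PCA by approximating a step function. Our approximation of the step, with its proof, is Bernstein's \cite{bernstein}. Counting eigenvalues by the trace of a filter is standard \cite{dps}. Adams et al.\ \cite{adams} estimate matrix polynomials by products of independent samples, and point out that the variance can explode with the degree. Random products of unitaries appear in Campbell's qDRIFT \cite{campbell}, a relative of the exponentiation step in quantum PCA \cite{lmr}. Quantum algorithms that combine such products with Fourier sampling, to threshold eigenvalues and apply matrix functions \cite{wbc,wmb}, are the closest to ours in technique. What we add is an exact identity between rank-one rotations and Bernstein polynomials, equation~\eqref{eq:key}, and its use for PCR.

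\subsection{Our Methods and Result}

Let $A=X^TX/\|X\|_F^2$. Its eigenvalues lie in $[0,1]$, so each can be read as the bias of a coin. The probability $P_t(x)$ that a coin of bias $x$ shows at least $tN$ heads in $N$ tosses is close to a step at $x=t$. Thus $\tr P_t(A)$ approximately counts the eigenvalues above $t$, while the polynomial $P_t(x)/x$ approximately inverts them and discards the rest. The algorithm has two stages:
\begin{enumerate}
\item Raise $t$ until the count falls below $k$, then step back into the spectral gap.
\item Apply the filter $P_t(x)/x$ at that threshold.
\end{enumerate}
Both stages average independent copies of one estimator, so they need to store only a few vectors.

\begin{theorem}\label{thm:main}
Let $X\in\mathbb{R}^{n\times d}$ be non-zero, let $y\in\mathbb{R}^n$, and let both be stored as in Section~\ref{sec:ds}. Suppose that $k\le d$ and $\epsilon,\eta>0$ are given, and that the singular values of $X$ satisfy $\sigma_k^2-\sigma_{k+1}^2\ge\eta\|X\|_F^2$. Put $\rho=\max\{1,\|y\|/(\epsilon\|X\|_F)\}$. In time
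\[
O\big(d\,\rho^4\eta^{-7}\log nd\big)
\]
and $O(d)$ extra space, one can compute every entry of a vector $\hat\beta$ and a sample from $\hat\beta$, where $\|\hat\beta-\beta\|\le\epsilon$ with probability at least $9/10$.
\end{theorem}

This contains Theorem~1 of \cite{chen2020}. That theorem has the same error guarantee, uses $\tilde O(dk)$ space, and allows time polylogarithmic in $n$ and polynomial in $d$, $\|y\|$, $1/\epsilon$, $1/\eta$, $1/\sigma'$ and further parameters. Its $\eta$ and $\sigma'$ come from the PCA corollary used in its first step. There $\eta$ is given, the gap $\sigma_i^2-\sigma_{i+1}^2\ge\eta\|X\|_F^2$ is promised for \emph{every} $i\le k$, and $\sigma'\le\sigma_k\le\|X\|_F$. Hence our hypothesis holds and $\rho\le 1+\|y\|/(\epsilon\sigma')$. (The statement in \cite{chen2020} prints $\eta$ where the last line of its proof has $1/\eta$. Remark~\ref{rem:gap} shows that $1/\eta$ is the correct reading.)

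\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A \emph{sample} from a non-zero vector $u$ is an index $i$ drawn with probability $u(i)^2/\|u\|^2$. Real arithmetic, including square roots, has unit cost, and space is counted in stored numbers.

Normalize the input by setting
\[
A=\frac{X^TX}{\|X\|_F^2},\qquad b=\frac{X^Ty}{\|X\|_F^2},\qquad R=\frac{\|y\|}{\|X\|_F}.
\]
Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_\ell=\sigma_\ell^2/\|X\|_F^2$ in non-increasing order, and set $\sigma_{d+1}=\lambda_{d+1}=0$. Then $\sum_\ell\lambda_\ell=1$, and the gap hypothesis reads $\lambda_k-\lambda_{k+1}\ge\eta$. The vector $b$ is orthogonal to $\ker A=\ker X$. Since $W^TW=\mathrm{diag}(\sigma_1^2,\dots,\sigma_k^2)$ in Algorithm~\ref{alg:pcr},
\begin{align}\label{eq:beta}
\beta=\sum_{\ell\le k}\frac{\langle v_\ell,b\rangle}{\lambda_\ell}\,v_\ell .
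\end{align}

We use Chebyshev's inequality in the following form. If $\bar Z$ is the mean of $M$ independent copies of a random scalar or vector $Z$, then $\E\|\bar Z-\E Z\|^2\le\E\|Z\|^2/M$, and so
\begin{align}\label{eq:cheb}
\Pr\big[\|\bar Z-\E Z\|\ge r\big]\le\frac{\E\|Z\|^2}{Mr^2}.
\end{align}

\section{Linear Algebra via Sampling}

\subsection{Data Structure}\label{sec:ds}

The input model is that of \cite{chen2020}: the entries sit at the leaves of a binary tree whose inner nodes hold sums of squares. In $O(\log nd)$ time we can read an entry of $X$ or $y$, read $\|X\|_F$ or $\|y\|$, or draw a row index $i$ with probability $\|x_i\|^2/\|X\|_F^2$, where $x_i^T$ is the $i$-th row of $X$. We use no other access.

A \emph{row sample} is the pair $(a,z)=(x_i/\|x_i\|,\;y(i)/\|x_i\|)$ for such a random index $i$. It costs $O(d\log nd)$ time, and $\|a\|=1$. Summing over the non-zero rows gives
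\begin{align}\label{eq:row}
\E[aa^T]=A,\qquad \E[za]=b,\qquad \E[z^2]\le R^2 .
\end{align}
In particular, $\|b\|\le\E|z|\le R$.

\subsection{Technical Lemmas}

Fix a power of two $N$. For $t>0$, define
\[
P_t(x)=\sum_{tN\le j\le N}\binom Nj x^j(1-x)^{N-j},\qquad G_t(x)=\frac{P_t(x)}{x}.
\]
Every index $j$ in the sum is at least $1$, so $G_t$ is a polynomial. For $t>1$ the sum is empty.

\begin{lemma}\label{lem:step}
Let $x\in[0,1]$ and $h>0$. Then $0\le P_t(x)\le 1$, and
\[
P_t(x)\le\frac{x}{Nh^2}\ \text{ if } x\le t-h,\qquad
1-P_t(x)\le\frac{x}{Nh^2}\ \text{ if } x\ge t+h .
\]
\end{lemma}

\begin{proof}
We have $P_t(x)=\Pr[S/N\ge t]$, where $S$ is binomial with parameters $N$ and $x$. In either case, the quantity to be bounded is at most $\Pr[|S/N-x|\ge h]$. By Chebyshev's inequality, this is at most $x(1-x)/(Nh^2)$. \qed
\end{proof}

Next we define the estimator. Draw, all independently, a uniformly random $N$-th root of unity $\omega$, a row sample $(a,z)$, and the unit vectors $a_1,\dots,a_{N-1}$ of further row samples. Set
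\[
c=\sum_{tN\le j\le N}\frac Nj\,\omega^{1-j},\qquad
U=\big(I+(\omega-1)a_{N-1}a_{N-1}^T\big)\cdots\big(I+(\omega-1)a_1a_1^T\big).
\]
With $w=\mathrm{Re}(c\,Ua)$, return the scalar $K_t=\langle a,w\rangle$ and the vector $B_t=zw$.

\begin{lemma}\label{lem:est}
The pair $(K_t,B_t)$ can be drawn in $O(Nd\log nd)$ time and $O(d)$ space. It satisfies
\[
\E K_t=\sum_\ell P_t(\lambda_\ell),\quad \E B_t=G_t(A)b,\quad
\E K_t^2\le\frac{2N}{t},\quad \E\|B_t\|^2\le\frac{2NR^2}{t}.
\]
\end{lemma}

\begin{proof}
Given $\omega$, the factors of $U$ are independent, each with mean $\omega A+(I-A)$. The binomial theorem gives
\[
\E[U\mid\omega]=\sum_{j=1}^N\binom{N-1}{j-1}\omega^{j-1}A^{j-1}(I-A)^{N-j}.
\]
For $1\le j,j'\le N$, the mean of $\omega^{j-j'}$ is $1$ if $j=j'$ and $0$ otherwise. Since $\frac Nj\binom{N-1}{j-1}=\binom Nj$, it follows that
\begin{align}\label{eq:key}
\E[c\,U]=G_t(A).
\end{align}
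The matrix $G_t(A)$ is real and $(a,z)$ is independent of $cU$. So \eqref{eq:row} gives $\E B_t=G_t(A)b$ and $\E K_t=\tr(G_t(A)A)=\sum_\ell P_t(\lambda_\ell)$.

Each factor of $U$ is unitary, because it multiplies one unit vector by $\omega$ and fixes its orthogonal complement. Hence $|K_t|\le|c|$ and $\|B_t\|\le|z||c|$. The same orthogonality of the powers of $\omega$ gives
\[
\E|c|^2=\sum_{tN\le j\le N}\frac{N^2}{j^2}\le\sum_{j\ge tN}\frac{2N^2}{j(j+1)}\le\frac{2N}{t}.
\]
As $z$ is independent of $c$, both second moment bounds follow.

To compute $Ua$, apply the factors to $a$ one at a time, discarding each row after use. Each factor takes $O(d)$ arithmetic operations. The half-angle formulas give $e^{2\pi\mathrm{i}/N}$ in $O(\log N)$ operations, and then $\omega$ and $c$ take $O(N)$ operations and constant space. \qed
\end{proof}

\section{Main Algorithm}

Algorithm~\ref{alg:main} uses the parameters
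\[
h=\frac\eta5,\qquad N=\text{the least power of two}\ge\frac{4\rho}{h^2},\qquad M=\Big\lceil\frac{400N\rho^2}{h^2}\Big\rceil,
\]
where $\rho=\max\{1,R/\epsilon\}$. Every mean is taken over fresh independent copies.

\begin{algorithm}
\caption{PCR by Random Rotations}\label{alg:main}
\KwIn{$X$ and $y$ stored as in Section~\ref{sec:ds}; $k$, $\eta$, $\epsilon$}
\KwOut{$\hat\beta\in\mathbb{R}^d$ and a sample from it}
For $t=4h,5h,6h,\dots$, compute the mean of $M$ copies of $K_t$. Stop at the first value $t=t^*$ for which it is below $k-\frac12$, and set $\tau=t^*-3h$\;
Let $\hat\beta$ be the mean of $M$ copies of $B_\tau$\;
If $\hat\beta=0$, set its first entry to $\epsilon/4$. Return $\hat\beta$ and a sample from it\;
\end{algorithm}

\noindent\textbf{Theorem~\ref{thm:main} (restated).}
\emph{If $\lambda_k-\lambda_{k+1}\ge\eta$, then Algorithm~\ref{alg:main} achieves $\|\hat\beta-\beta\|\le\epsilon$ with probability at least $9/10$. It uses $O(d\rho^4\eta^{-7}\log nd)$ time and $O(d)$ extra space.}

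\begin{proof}
We first show that step 1 finds the gap. By Lemmas~\ref{lem:step} and~\ref{lem:est}, and because $\sum_\ell\lambda_\ell/(Nh^2)\le\frac14$,
\[
\E K_t\ge k-\tfrac14\ \text{ if } t\le\lambda_k-h,\qquad
\E K_t\le (k-1)+\tfrac14\ \text{ if } t\ge\lambda_k+h .
\]
At most $1/h$ grid points lie in $(0,1]$, and $K_t$ is identically zero for $t>1$. By \eqref{eq:cheb} and a union bound, every mean in step 1 differs from its expectation by less than $\frac14$, except with probability $32N/(h^2M)\le 0.08$.

In that event, the scan does not stop at any $t\le\lambda_k-h$, and it stops if it reaches a point $t\ge\lambda_k+h$. It starts at $4h<\lambda_k$ and moves in steps of $h$, so $\lambda_k-h<t^*<\lambda_k+2h$. Since the gap is at least $5h$,
\begin{align}\label{eq:tau}
\lambda_{k+1}+h<\tau<\lambda_k-h .
\end{align}

For step 2, fix any $\tau$ satisfying \eqref{eq:tau}. By \eqref{eq:beta},
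\[
G_\tau(A)b-\beta=\sum_{\ell:\,\lambda_\ell>0}\frac{P_\tau(\lambda_\ell)-\mathbf{1}[\ell\le k]}{\lambda_\ell}\,\langle v_\ell,b\rangle\,v_\ell .
\]
Lemma~\ref{lem:step} bounds each fraction in absolute value by $1/(Nh^2)$. This vector therefore has norm at most $R/(Nh^2)\le\epsilon/4$. Also, Lemma~\ref{lem:est}, \eqref{eq:cheb} and $\tau\ge h$ give
\[
\Pr\big[\|\hat\beta-G_\tau(A)b\|\ge\epsilon/2\big]\le\frac{8NR^2}{hM\epsilon^2}\le 0.02 .
\]
Step 3 moves $\hat\beta$ by at most $\epsilon/4$. Altogether, $\|\hat\beta-\beta\|\le\epsilon$ with probability at least $9/10$.

It remains to count the cost. The scan always stops by the first grid point above $1$, so the algorithm draws $O(M/h)$ copies of the estimator. By Lemma~\ref{lem:est}, this takes time
\[
O\Big(\frac{MN}{h}\,d\log nd\Big)=O\big(d\rho^4\eta^{-7}\log nd\big).
\]
Each mean is kept as a running sum, so the space is $O(d)$. Finally, $\hat\beta$ is stored explicitly and is non-zero, so a sample from it takes $O(d)$ time. \qed
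\end{proof}

\begin{remark}\label{rem:gap}
Some dependence on the inverse gap is unavoidable. Let $n=2m$ with $m$ odd, and let $s\in\{\pm1\}^m$ have mean $\mu$. Give $X$ the two rows $\pm(1,s_i)/\sqrt n$ for each $i$, let $y$ be its first column, and take $k=1$. The data are centered, $\|X\|_F^2=2$, $\|y\|=1$ and $\sigma_1\ge1$. Since $X^TX=\left(\begin{smallmatrix}1&\mu\\ \mu&1\end{smallmatrix}\right)$, we get $\beta=\frac12(1,\operatorname{sign}\mu)^T$. The squared entries do not depend on $s$, so each access to the input reveals at most one $s_i$. Approximating $\beta(2)$ within $\frac14$ thus computes the majority of $m$ bits, which is well known to require $\Omega(m)$ randomized queries.
\end{remark}

\section{Conclusion}

The theorem of Chen et al.\ follows from Bernstein's approximation of a step and one unbiased estimator. The estimator is built from unitary factors, so its variance is controlled by a single scalar, and no error has to be tracked through intermediate matrices. The proof needs a gap only at position $k$, and neither its time bound nor its space bound depends on $k$ explicitly. We have not tried to optimize the powers of $\rho$ and $1/\eta$.

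\end{document}
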